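# Separating Locally Elastic Features via Norm Growth and Orthant Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally elastic stochastic differential equation (LE-SDE) of Zhang, Wang and Su describes how the features of training samples move during training. Its main theorem places a phase transition for linear separability at elasticity of order $1/t$. We give a short, elementary proof that never solves the equation for the class means or diagonalizes its drift. Above the threshold, one differential inequality shows that a single coordinate separates all classes. Below it, two classes meet every orthant around a common point, so no hyperplane separates them. The non-separation half is false as originally printed, because its proof tacitly assumes that two measures of elasticity have the same order. We prove it under a weaker condition than this tacit one, and show that ours is the weakest possible.

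## 1 Introduction

A classifier that fits its training data must pull the features of different classes apart. One proposed explanation is *local elasticity* [2]: a gradient step at one sample moves similar samples more than dissimilar ones. How strong must this effect be to overcome the noise of training?

Zhang, Wang and Su [1] study this question for $K$ classes, with an intra-class strength $\alpha(t)$, an inter-class strength $\beta(t)$, and a positive semi-definite (PSD) interaction matrix $H$ with positive diagonal. Suppose that

$$\gamma(t)=\min\{\alpha(t)-\beta(t),\ \alpha(t)+(K-1)\beta(t)\}>0 .$$

Their main result [1, Theorem 3.1] asserts that the probability of separation tends to one if $\gamma=\omega(1/t)$. It also asserts that this probability tends to zero if $\gamma=o(1/t)$ and the sample size diverges. The proof computes the spectrum of an auxiliary model, transfers it by Schur's eigenvalue inequality, and expands the class means in eigenvectors. It is written for constant strengths. The extension to varying strengths is argued by analogy, although the eigenvectors may then move.

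We replace the spectral analysis by differentiating a squared norm, which treats constant and varying strengths alike. The proof occupies Appendix A and uses nothing beyond the inequalities of Cauchy–Schwarz, Grönwall and Markov and compactness of the sphere. Our statement compares with the printed one as follows.

- **Separation** holds for all $H,\alpha,\beta$ allowed in [1]. In addition, the first coordinate separates every pair of classes, and the sample size may grow polynomially in $t$.
- **Non-separation** cannot be proved as printed, since it is false (Proposition 3.3). The argument in [1] uses $\alpha=O(\gamma)$ without listing it as a hypothesis. We require only $\int_0^t\alpha=o(\log t)$. This covers that case, and it is necessary for the conclusion to hold for every $H$.

We also make precise two conventions that [1] leaves informal: the initialization is generic and the noise is nondegenerate. Neither can be dropped.

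### 1.1 Related Work

**Local Elasticity.** He and Su [2] introduced the phenomenon, and Dan et al. [3] studied its evolution during training. The model, the threshold $1/t$, and the idea of comparing class means with noise of size $\sqrt t$ are all due to [1]. The survey [4] restates the theorem in its original form. We know of no different proof and no earlier correction.

**Linear Systems and Block Matrices.** Bounding the solutions of a time-varying linear system through its quadratic form goes back to Ważewski [5]. Our bound on that form is the usual Gram-matrix argument for the Schur product theorem, applied to blocks. See [6] for such block products.

**Separability of Random Points.** Wendel [7] and Cover [8] computed exact separation probabilities under symmetry, and [9] gives a recent account. We need only the folklore observation that a set meeting every orthant cannot lie strictly on one side of a hyperplane through the origin.

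## 2 Binary Separation via Mean Gaps

### 2.1 Model, Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1,e_2,\dots$ for standard basis vectors. All limits are as $t\to\infty$.

**Features.** There are $K\ge2$ classes with $n=n(t)$ samples each. Sample $i$ of class $k$ has feature $X_i^k(t)\in\mathbb R^p$, where $p\ge1$. Let $\theta$ be the random initialization of the network, and let $\mathbb P_\theta,\mathbb E_\theta$ denote conditioning on it. Given $\theta$, the initial features in class $k$ are i.i.d. with mean $\bar X_0^k$.

**Dynamics.** Stack the classes into vectors $X_i(t),\bar X_t\in\mathbb R^{Kp}$. The LE-SDE and the equation for its class means are

$$\mathrm dX_i(t)=M_t\bar X_t\,\mathrm dt+\Sigma_t^{1/2}\,\mathrm dW_i(t),\qquad \bar X_t'=M_t\bar X_t. \tag{1}$$

The $W_i$ are independent standard Wiener processes, independent of $\theta$ and of the initial features. The fixed matrix $H$ has $p\times p$ blocks $H_{kl}$. The $(k,l)$ block of $M_t$ is $\alpha(t)H_{kk}/K$ if $k=l$, and $\beta(t)H_{kl}/K$ otherwise. The functions $\alpha,\beta,\Sigma$ are deterministic and locally integrable.

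**Noise.** The diagonal blocks of $\Sigma_t$ satisfy $\sigma_-^2I\preceq\Sigma_k(t)\preceq\sigma_+^2I$, where $0\le\sigma_-\le\sigma_+<\infty$. The upper bound is assumed in [1]. We require $\sigma_->0$ only for non-separation. Without noise, classes concentrated at distinct points would be separable however close they were.

**Initialization.** For separation we assume that the initial means are *generic*:

$$\mathbb P\big(\langle u,\bar X_0\rangle=0\big)=0\quad\text{for every fixed }u\ne0. \tag{2}$$

This holds whenever $\bar X_0$ has a density. The proof in [1] also appeals to random initialization, but only to make the means distinct. Proposition 3.4 shows that distinctness is not enough.

**Separability.** A vector $\nu$ *separates* classes $k$ and $l$ at time $t$ if

$$\min_{i\le n}\langle\nu,X_i^k(t)\rangle>\max_{i\le n}\langle\nu,X_i^l(t)\rangle,$$

or if the same holds for $-\nu$. The two classes are *separable* if some $\nu$ separates them.

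### 2.2 The Gap Between Two Classes

Fix $k\ne l$ and put $\Delta_t=\bar X_t^k-\bar X_t^l$. The first lemma reduces separability to the size of this gap.

**Lemma 2.1 (Gap versus Noise).**

1. *Let $\nu_t$ be unit vectors, possibly random. If $|\langle\nu_t,\Delta_t\rangle|/(n\sqrt t)\to\infty$ in probability, then $\nu_t$ separates the two classes with probability tending to one. The same holds along any sequence of times tending to infinity.*
2. *Let $\sigma_->0$. There are $q=q(p,\sigma_-,\sigma_+)\in(0,1)$ and $t_0(\theta)<\infty$ such that, whenever $t\ge t_0(\theta)$ and $\|\Delta_t\|\le\sqrt t$,*
$$\mathbb P_\theta(\text{the two classes are separable at time }t)\le 2^{p+1}(1-q)^n .$$

The proof is in Appendix A.1. As a first illustration, take $K=2$, $p=1$, $H_{kl}=1$ and constant strengths, so that $\Delta_t=e^{(\alpha-\beta)t/2}\Delta_0$. If $\alpha>\beta$ and $\Delta_0\neq0$, part 1 gives separation for each fixed $n$. If $\alpha\le\beta$, the gap is bounded and part 2 gives non-separation as $n\to\infty$. This is the binary theorem [1, Theorem 2.1].

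## 3 The General LE-SDE

For general $H$ the gap obeys no closed equation, but two estimates suffice. Call $H$ *admissible* if it is symmetric PSD with positive diagonal entries. Let $\Phi_t$ be the invertible fundamental matrix of $x'=M_tx$, so that $\bar X_t=\Phi_t\bar X_0$. Set

$$A(t)=\int_0^t\alpha(s)\,\mathrm ds,\qquad G(t)=\int_0^t\gamma(s)\,\mathrm ds .$$

### 3.1 The Separation Theorem

**Theorem 3.1 (Separation).** *In the setting of Section 2.1, let $H$ be admissible and $\gamma(t)>0$.*

1. *Assume (2), and let $n$ be fixed or grow at most polynomially in $t$. If $\gamma(t)=\omega(1/t)$, or more generally $G(t)=\omega(\log t)$, then $e_1$ separates every pair of classes with probability tending to one.*
2. *Assume $\sigma_->0$, and let $n\to\infty$ at any rate. If $\gamma(t)=o(1/t)$ and $\alpha=O(\gamma)$, or more generally $A(t)=o(\log t)$, then the probability that some pair of classes is separable tends to zero.*

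The condition $\alpha=O(\gamma)$ enters the proof in [1, Appendix C.2.3] where the largest eigenvalue of $M_t$ is said to have the order of $\gamma(t)$. Since $M_t$ is PSD with trace $\alpha(t)\operatorname{tr}(H)/K$, that eigenvalue in fact has the order of $\alpha(t)$.

The theorem follows from Lemma 2.1 and the next lemma. Both this lemma and the deduction are proved in Appendix A.

**Lemma 3.2 (Norm Growth).** *Let $H$ be admissible and $\gamma(t)>0$. For $k\ne l$, let $v=(e_k-e_l)\otimes e_1\in\mathbb R^{Kp}$. There are $c,C>0$, depending only on $H$ and $K$, such that*

$$\|\Phi_t\|\le e^{CA(t)}\qquad\text{and}\qquad\|\Phi_t^\top v\|\ge c\,e^{cG(t)} .$$

### 3.2 Three Specific Models

These examples explain the form of Theorem 3.1 and are not used in its proof. The two propositions are proved in Appendix B.

#### 3.2.1 Isotropic Model

If every $H_{kl}$ equals $I_p$, then $\Delta_t'=(\alpha-\beta)\Delta_t/K$, and Lemma 2.1 applies directly. Distinct initial means give separation when $\alpha-\beta=\omega(1/t)$, and non-separation holds when $\alpha-\beta=o(1/t)$. For this model with $\beta\ge0$, the dichotomy printed in [1] is therefore correct.

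#### 3.2.2 Decoupled Model

If $H$ is block diagonal, then $\beta$ does not appear in (1). We can thus make $\gamma$ as small as we like without changing the process.

**Proposition 3.3 (Necessity of the Correction).** *Assume (2).*

1. *Let $H=I$, $\alpha=1$ and $\beta=1-(1+t)^{-2}$. Then $0<\gamma=o(1/t)$. Nevertheless, for any $n=O(t)$, all pairs are separable with probability tending to one.*
2. *Let $\alpha,\beta$ be any strengths with $\gamma>0$ for which $A(t)$ is not $o(\log t)$. Then the conclusion of Theorem 3.1(2) fails for some admissible $H$, with $n=\lceil t\rceil$.*

#### 3.2.3 Oscillating Model

When the strengths vary, two class means can grow exponentially and still return close to each other infinitely often.

**Proposition 3.4 (Role of the Initialization).** *Let $K=3$ and $\sigma_->0$, and fix a sufficiently large $n$. There are an admissible $H$, strengths with $\gamma\ge1$, and a nonempty open set $U\subset\mathbb R^{3p}$ such that, whenever $\bar X_0\in U$,*

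$$\liminf_{t\to\infty}\ \mathbb P_\theta(\text{classes 1 and 2 are separable at time }t)\le\tfrac12 .$$

The probability in Theorem 3.1(1) must therefore include the initialization. Taking $\bar X_0$ standard Gaussian also shows that separation need not hold almost surely at all large times simultaneously. That strengthening is suggested in a remark in [1, Appendix C.2.3], and it fails in general.

## 4 Discussion and Future Work

The two sides of the transition are governed by different quantities. The rate $\gamma$ bounds the expansion of the means from below, while $\alpha$ bounds it from above. They give a single threshold $1/t$ when they are comparable. We close with two questions.

**(i) The Intermediate Regime.** When $\gamma=o(1/t)$ and $\alpha=\omega(1/t)$, Sections 3.2.1 and 3.2.2 show that either outcome can occur. Which matrices $H$ give separation?

**(ii) Time-Dependent Interactions.** As in the proof in [1], we have kept $H$ fixed. Our argument also covers bounded PSD matrices $H(t)$ whose diagonal blocks are uniformly positive definite: take $R=\mathbb R^{Kp}$ and $w=v$ in Appendix A.2. What happens when these blocks have moving kernels?

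## Appendix A: Proof of the Separation Theorem

### A.1 Proof of Lemma 2.1

Subtracting the two equations in (1) gives, for each class $j$,

$$X_i^j(t)=\bar X_t^j+\xi_i^j+\sqrt t\,Z_i^j,\qquad \xi_i^j=X_i^j(0)-\bar X_0^j .$$

Here $Z_i^j=Z_i^j(t)$ is a centered Gaussian vector, independent of $(\theta,\xi_i^j)$, with covariance between $\sigma_-^2I$ and $\sigma_+^2I$. Given $\theta$, the samples within a class are i.i.d.

*Part 1.* Let $\rho_t=\max_{j\le K,\,i\le n}\|X_i^j(t)-\bar X_t^j\|$. Bounding the maximum by the sum gives $\mathbb E_\theta\rho_t\le C(\theta)\,n\sqrt t$ for $t\ge1$, with $C(\theta)<\infty$. By Markov's inequality,

$$\mathbb P(\rho_t>Ln\sqrt t)\le\mathbb E\min\{1,C(\theta)/L\}.$$

The right side does not depend on $t$ and tends to zero as $L\to\infty$. Hence $|\langle\nu_t,\Delta_t\rangle|>2\rho_t$ with probability tending to one, and on this event $\nu_t$ separates the classes.

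*Part 2.* Choose $t_0(\theta)\ge1$ so that $\mathbb P_\theta(\|\xi_1^j\|\le\sqrt{t_0})\ge\frac12$ for every $j$. Separability is unchanged if we replace the features by

$$Y_i^j=\frac{X_i^j(t)-\bar X_t^k}{\sqrt t}=\frac{\bar X_t^j-\bar X_t^k+\xi_i^j}{\sqrt t}+Z_i^j,\qquad j\in\{k,l\}.$$

With probability at least $\frac12$, the first summand has norm at most $2$. Bounding the Gaussian density from below, we obtain for each of the $2^p$ closed orthants $O$

$$\mathbb P_\theta(Y_i^j\in O)\ \ge\ q:=\frac12\int_{[0,\infty)^p}(2\pi\sigma_+^2)^{-p/2}\exp\Big(-\frac{(\|y\|+2)^2}{2\sigma_-^2}\Big)\,\mathrm dy\ >0 .$$

So, outside an event of probability at most $2\cdot2^p(1-q)^n$, both classes meet every orthant. In that case take any $\nu$ and an orthant $O$ containing it. Each class has a point in $O$, where $\langle\nu,\cdot\rangle\ge0$, and a point in $-O$, where $\langle\nu,\cdot\rangle\le0$. Thus $\nu$ does not separate them. ∎

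### A.2 Proof of Lemma 3.2

Since $\gamma>0$ implies $|\beta|<\alpha$, we have $\|M_t\|\le C\alpha(t)$. Grönwall's inequality gives the first bound.

For the second, factor the PSD matrix $H$ as $H_{ab}=F_a^\top F_b$, and let $D=\operatorname{diag}(H_{11},\dots,H_{KK})$. Given $x=(x^1,\dots,x^K)$, put $z_a=F_ax^a$. Since $0\le\|\sum_az_a\|^2\le K\sum_a\|z_a\|^2$,

$$K\,x^\top M_tx=(\alpha-\beta)\sum_a\|z_a\|^2+\beta\Big\|\sum_az_a\Big\|^2\ \ge\ \gamma\sum_a\|z_a\|^2=\gamma\,x^\top Dx. \tag{3}$$

If $Dx=0$, then every $z_a$ vanishes, so $M_tx=0$. Being symmetric, $M_t$ therefore maps into $R=(\ker D)^\perp$. Hence a solution of $x'=M_tx$ that lies in $R$ at one time lies in $R$ at all times.

On $R$ we have $x^\top Dx\ge\lambda\|x\|^2$ for some $\lambda>0$. For a solution in $R$, inequality (3) gives $(\|x\|^2)'\ge(2\lambda\gamma/K)\|x\|^2$ almost everywhere, and so

$$\|x(t)\|\ge e^{\lambda G(t)/K}\|x(0)\| .$$

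Apply this to the solution whose value at time $t$ is $w=Dv\in R$. Its initial value is $\Phi_t^{-1}w$, and therefore

$$\langle v,w\rangle=\langle\Phi_t^\top v,\Phi_t^{-1}w\rangle\le\|\Phi_t^\top v\|\,e^{-\lambda G(t)/K}\|w\| .$$

The left side is the positive constant $(H_{kk})_{11}+(H_{ll})_{11}$, which proves the second bound. ∎

### A.3 Proof of Theorem 3.1

By a union bound, it suffices to treat one pair $k\ne l$.

*Part 1.* Integrating $\gamma=\omega(1/t)$ gives $G=\omega(\log t)$. Write $\Phi_t^\top v=r_tu_t$, where $r_t>0$ and the unit vector $u_t$ are deterministic. Then

$$\frac{|\langle e_1,\Delta_t\rangle|}{n\sqrt t}=\frac{|\langle v,\Phi_t\bar X_0\rangle|}{n\sqrt t}=\frac{r_t}{n\sqrt t}\,|\langle u_t,\bar X_0\rangle| . \tag{4}$$

By Lemma 3.2, $r_t$ grows faster than every power of $t$, so $r_t/(n\sqrt t)\to\infty$. Every sequence of times tending to infinity has a subsequence along which $u_t$ converges to a unit vector $u$. By (2), $\langle u,\bar X_0\rangle\ne0$ almost surely, so (4) tends to infinity almost surely along that subsequence. It follows that (4) tends to infinity in probability, and Lemma 2.1(1) applies with $\nu_t=e_1$.

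*Part 2.* If $\gamma=o(1/t)$ and $\alpha=O(\gamma)$, integrating gives $A=o(\log t)$. By Lemma 3.2,

$$\|\Delta_t\|\le2e^{CA(t)}\|\bar X_0\|=t^{o(1)}\|\bar X_0\|,$$

which for each $\theta$ is eventually at most $\sqrt t$. Since $n\to\infty$, Lemma 2.1(2) shows that the conditional probability of separability tends to zero. Bounded convergence removes the conditioning. ∎

## Appendix B: Proofs for Section 3.2

### B.1 Proof of Proposition 3.3

For $H=\kappa I$ with $\kappa>0$, we have $\Delta_t=e^{\kappa A(t)/K}\Delta_0$. By (2), $\langle e_1,\Delta_0\rangle\ne0$ almost surely.

In part 1, $\gamma=(1+t)^{-2}$ and $\Delta_t=e^{t/K}\Delta_0$, so Lemma 2.1(1) applies with $\nu_t=e_1$.

In part 2, $A\ge0$, so there are $\varepsilon>0$ and $t_m\to\infty$ with $A(t_m)\ge\varepsilon\log t_m$. Take $\kappa=2K/\varepsilon$. Then $|\langle e_1,\Delta_{t_m}\rangle|\ge t_m^2|\langle e_1,\Delta_0\rangle|$, whereas $n\sqrt{t_m}=O(t_m^{3/2})$. By Lemma 2.1(1), the probability of separation tends to one along $(t_m)$. ∎

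### B.2 Proof of Proposition 3.4

Let $u=(1,\dots,1)^\top/\sqrt p$, and take

$$H=\begin{pmatrix}1&0&0\\0&1&1\\0&1&1\end{pmatrix}\otimes uu^\top,\qquad\alpha=3,\qquad\beta=\cos t .$$

Then $H$ is admissible and $\gamma\ge1$. The components of the class means orthogonal to $u$ are constant. The components $y_k=\langle u,\bar X_t^k\rangle$ satisfy

$$y_1'=y_1,\qquad y_2'=y_2+\tfrac13y_3\cos t,\qquad y_3'=y_3+\tfrac13y_2\cos t .$$

With $s=\frac13\sin t$, it follows that

$$y_1(t)-y_2(t)=e^t\big(y_1(0)-y_2(0)\cosh s-y_3(0)\sinh s\big).$$

Let $U$ be the open set of initial means for which the bracket is negative at $s=\frac13$ and positive at $s=-\frac13$. It is nonempty, since it contains those with $y(0)=(0,0,1)$.

If $\bar X_0\in U$, the bracket vanishes along a sequence $t_m\to\infty$. At these times the gap between classes 1 and 2 satisfies $\|\Delta_{t_m}\|\le\|\Delta_0\|$. For large $m$, Lemma 2.1(2) bounds the conditional probability of separability by $2^{p+1}(1-q)^n$. This is at most $\frac12$ once $n$ is large enough in terms of $p$, $\sigma_-$ and $\sigma_+$. ∎
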